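# Two Parameters Suffice for Chaos in Populations of Triggering Learners with Long Maturation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niyogi and Berwick (1997) derived a dynamical system for language change from the Triggering Learning Algorithm. They showed that it is never chaotic with one binary parameter and two example sentences, and asked whether chaos is absent from all grammatical systems. We show that the number of parameters for which chaos is always absent is exactly one. For every $n\ge2$, an open set of learnable $n$-parameter systems has positive topological entropy at every sufficiently large maturation time, including infinity. Five parameters suffice if speakers must use their sentences with equal frequency. With enough parameters, every polynomial map of a cube into its interior arises on an invariant set: exactly at infinite maturation time, and to arbitrary accuracy at large finite times. At these finite times the set attracts every initial population. In particular, there is a learnable system in which, for large finite maturation time, every trajectory is eventually exponentially unstable.

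## 1 Introduction: Reliable Learners & Unpredictable Populations

In the model of Niyogi and Berwick (1997), each child hears $N$ sentences from the adult population and keeps the grammar it holds after the last of them. The distribution of grammars in one generation thus determines the distribution in the next. For two grammars, $N=2$, and the Triggering Learning Algorithm (TLA) of Gibson and Wexler (1994), their Theorems 1 and 2 show that the update rule is quadratic and never chaotic. They leave open whether chaos can appear in other grammatical systems, especially linguistically natural ones. They also point to reliable learning as a possible obstacle to it.

Later work has approached this question from both sides. Niyogi (2006, chapter 5) analyzes the two-language TLA for arbitrary $N$ and finds convergence. Kauhanen (2019, 2025) obtains stable mixtures and criteria for global dominance with many grammars, for reward–penalty learners. Chaos has been found in neighboring models. Mitchener and Nowak (2004) exhibit it with five grammars, using differential fitness and a prescribed matrix of learning errors. Denton et al. (2020) obtain it from anticonformist copying. In game theory, Andrade, Frongillo and Piliouras (2021) show that replicator dynamics can approximate arbitrary flows over finite time intervals.

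These sources of complexity are not available in the original model. It has no fitness, and its transition probabilities are dictated by which grammars parse which sentences. Moreover, no sentence can dislodge a learner from the grammar of the person who uttered it. We know of no earlier proof of chaos under these constraints. We keep the model and the TLA unchanged, and establish the following results, all for *learnable* systems with finite languages.

1. *The threshold is two parameters.* With one parameter every trajectory converges, as is known. With any $n\ge2$ parameters, an open set of systems is chaotic for all sufficiently large $N\le\infty$ (Theorem 2). Learners can therefore be arbitrarily reliable while the population is chaotic.

2. *Uniform sentence distributions do not prevent chaos.* Under this additional assumption, chaos occurs for every $n\ge5$ and all sufficiently large $N$ (Theorem 3).

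3. *Unambiguous evidence does not prevent it either.* An explicit 30-parameter system, in which each sentence reveals the value of one parameter, is chaotic for all $N\ge10^4$ (Theorem 4).

4. *With many parameters and large $N$, the dynamics is essentially arbitrary.* Every polynomial map of a cube into its interior is realized at $N=\infty$. For large finite $N$, a nearby map governs an invariant set that attracts all populations (Theorem 5). This yields a system in which every trajectory is eventually exponentially unstable (Theorem 6).

Throughout, *chaotic* means having positive topological entropy $h$. This implies chaos in the sense of Li and Yorke (Blanchard et al., 2002).

## 2 The Model

### 2.1 Grammars, Sentences, and the Learner

The grammars are the points of $\mathcal G=\{0,1\}^n$. Two grammars are *neighbors* if they differ in one parameter. Grammar $g$ has a language $L_g$, and its speakers draw sentences from a distribution $P_g$ on $L_g$.

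The TLA starts from the uniform distribution $u$ on $\mathcal G$. When it cannot parse a sentence, it picks a random neighbor of its current grammar, and moves there if that neighbor parses the sentence.

Only the *type* of a sentence matters, by which we mean the set $S\subset\mathcal G$ of grammars that parse it. Write $P_g(S)$ for the probability that a speaker of $g$ utters a sentence of type $S$. It vanishes unless $g\in S$. Conversely, any distributions with this property are realized by finite languages, using one sentence for each nonempty type. We identify a *system* with its family $(P_g(S))$.

### 2.2 The Update Rule

Let $\Delta$ be the simplex of populations, with the $\ell^1$ norm, and let $e_g$ be the population that speaks only $g$. In population $p$, the learner is a Markov chain with
$$T_{gh}(p)=\frac1n\sum_k p_k\sum_{S\ni h,\ S\not\ni g}P_k(S)\qquad(g,h\text{ neighbors}).$$
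It stays at $g$ with the remaining probability. The update rule is
$$F_N(p)=u\,T(p)^N,\qquad F_\infty(p)=\lim_{N\to\infty}F_N(p).$$

A system is *learnable* if $F_\infty(e_g)=e_g$ for every $g$. Since $g$ is absorbing for $T(e_g)$, this says that $g$ can be reached from every grammar. A system with $P_g(S)>0$ whenever $g\in S$ is learnable: from any $h\neq g$, the type $\{g,h'\}$ can move the learner to a neighbor $h'$ closer to $g$.

It is convenient to specify systems by *weights* $W_k(S)\ge0$ for $k\in S\ne\mathcal G$. Put $P_k(S)=\sigma W_k(S)$ and give the remaining probability to the type $\mathcal G$. Here $0<\sigma\le1$ is small enough that $P_k(\mathcal G)\ge\frac12$. Then $T=I+(\sigma/n)Q$, where $Q$ is the generator with rates
$$Q_{gh}(p)=\sum_kp_k\sum_{S\ni h,\ S\not\ni g}W_k(S)\qquad(g,h\text{ neighbors}).$$
The matrices $T$ and $Q$ have the same stationary distributions, and $T_{gg}\ge\frac12$.

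## 3 Two Limits of the Learner's Markov Chain

We need two standard facts, in a form that includes derivatives. Call a stochastic matrix *regular* if it has a single closed class and that class is aperiodic.

**Lemma 1** *Near any regular matrix, $uT^N$ converges to the stationary distribution $\pi(T)$, uniformly and with first derivatives, and $\pi$ is analytic. In a learnable system $T(p)$ is regular for all $p$, so $F_N\to F_\infty$ in $C^1(\Delta)$.*

*Proof.* The eigenvalue 1 is simple and the other eigenvalues lie strictly inside the unit circle. This gap persists for nearby complex matrices with row sums 1. Hence $uT^N$ converges uniformly on a complex neighborhood, and Cauchy's estimates give the derivatives.

If the system is learnable and $p_g>0$, then $T(p)\ge p_gT(e_g)$ entrywise. So $g$ is reachable from every state, and $T_{gg}(p)>0$. ∎

The second fact is the aggregation principle of Simon and Ando (1961).

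**Lemma 2** *Let $A(p),B(p)$ be generators depending affinely on $p$ in a compact convex set $K$. Suppose the closed classes of $A(p)$ do not depend on $p$. Let $\nu_\alpha(p)$ be their stationary distributions and $h_\alpha(p)$ the column vectors of absorption probabilities. Suppose the reduced generator $\bar B_{\alpha\beta}=\nu_\alpha Bh_\beta$ is irreducible for each $p\in K$, with stationary distribution $\bar\pi(p)$.*

*Then for small $\eta>0$, the generator $A+\eta B$ has a unique stationary distribution. As $\eta\to0$, it tends to $\sum_\alpha\bar\pi_\alpha\nu_\alpha$ in $C^1(K)$.*

*Proof.* Let $H$ have columns $h_\alpha$. It is smooth in $p$, and $AH=0$. For $\eta>0$, every stationary distribution therefore solves
$$\pi(A+\eta B)=0,\qquad \pi BH=0,\qquad \pi\mathbf 1=1.$$
Write these equations as $\pi M=b$. At $\eta=0$ the first says $\pi=\sum c_\alpha\nu_\alpha$, and the second says $c\bar B=0$. So the only solution is $\sum\bar\pi_\alpha\nu_\alpha$, and $M$ has full row rank. Full rank persists for small $\eta$. Thus $\pi=bM^{\top}(MM^{\top})^{-1}$, which is smooth in $(p,\eta)$ near $K\times\{0\}$. ∎

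## 4 One Parameter Systems

For comparison we record the known result, with a short proof.

**Theorem 1** (cf. Niyogi and Berwick, 1997; Niyogi, 2006) *If $n=1$, every trajectory of $F_N$ converges, for every $N\le\infty$, and the system is not chaotic.*

*Proof.* Let $p$ be the proportion speaking the first language. Let $a$ and $b$ be the probabilities that speakers of the first and second language utter a shared sentence. One example changes the probability $x$ of holding the first grammar to
$$x(1-\beta)+(1-x)\alpha,\qquad \alpha=(1-a)p,\quad\beta=(1-b)(1-p).$$
Since $\alpha+\beta\le1$, this is nondecreasing in both $x$ and $p$. So $F_N$ is nondecreasing. Such a map has monotone trajectories and zero entropy. ∎

## 5 Two Parameter Systems

**Theorem 2** *For every $n\ge2$ there are a nonempty open set of learnable $n$-parameter systems and an integer $N_0$ such that each of these systems satisfies*
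$$h(F_N)\ge\frac{\log2}{11}\qquad\text{for all }N_0\le N\le\infty .$$

*Remark 1.* For $n=2$, these systems can be realized by four languages of eight sentences each.

*Remark 2.* By learnability, the probability of acquiring the language of a homogeneous community tends to 1 as $N\to\infty$. Chaos is therefore compatible with any prescribed transmission accuracy below 1.

The proof passes to a piecewise linear limit in logarithmic coordinates, a device known as ultradiscretization (Tokihiro et al., 1996). There we find a topological horseshoe, using the crossing argument of Kennedy and Yorke (2001).

### 5.1 The Four Languages

Let $R$ be large and $\eta>0$ small. Consider the following weights, all others being zero.

| Speaker | Type | Weight |
|---|---|---|
| 11 | $\{10,11\}$ | $1$ |
| 00 | $\{00,01\}$ | $1$ |
| 11 | $\mathcal G\setminus\{00\}$ | $\eta$ |
| 01 | $\mathcal G\setminus\{10\}$ | $\eta R^{-2}$ |
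| 00 | $\mathcal G\setminus\{01\}$ | $\eta$ |
| 00 | $\mathcal G\setminus\{11\}$ | $\eta R^{-4}$ |
| 10 | $\mathcal G\setminus\{11\}$ | $\eta R^{-16}$ |

Let $\Delta_*$ be the simplex on these four grammars. For $q$ in its interior, the resulting generator $Q^*(q)$ is irreducible. Call its stationary distribution $\pi^*(q)$.

Apply Lemma 2, taking the first two rows as the fast part. These rows move only the first parameter, and give it odds $r=q_{11}/q_{00}$ of being 1, whatever the second parameter is. So as $\eta\to0$, $\pi^*(q)$ tends to a product distribution. In it the second parameter has odds
$$s=\frac{q_{11}+rR^{-2}q_{01}}{q_{00}+r\,(R^{-4}q_{00}+R^{-16}q_{10})}.$$

Introduce coordinates $(U,V,Z)\in\mathbb R^3$ on the interior of $\Delta_*$ by
$$(q_{00},q_{10},q_{11},q_{01})\propto(1,\ R^U,\ R^V,\ R^{V-U+Z}).$$
The limiting map becomes $U'=V$, $Z'=0$ and
$$V'=2V+\log_R\frac{1+R^{V-U+Z-2}}{1+R^{V-4}+R^{U+V-16}}.$$
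Everywhere on $\mathbb R^3$, it is within $\log_R3$ of the map
$$\Phi(U,V,Z)=\bigl(V,\ \ 2V+(V-U+Z-2)_+-\max\{0,\,V-4,\,U+V-16\},\ \ 0\bigr).\tag{1}$$

### 5.2 A Horseshoe

We state the result so that it also applies to larger systems that imitate this one.

**Lemma 3** *One can choose $R$, $\eta$, a compact convex set $K$ in the interior of $\Delta_*$, and $\gamma>0$ with the following property. Let $F:\Delta\to\Delta$ be continuous and $\Omega\subset\Delta$ closed. Let $\rho:\Omega\to\Delta_*$ be continuous with a continuous right inverse. Suppose that*
$$F(p)\in\Omega\quad\text{and}\quad\|\rho F(p)-\pi^*(\rho p)\|<\gamma\qquad\text{for all }p\in\rho^{-1}(K).\tag{2}$$
*Then $h(F)\ge(\log2)/11$.*

*Proof.* Put $\ell(t)=(t/2,t,0)$ and
$$\Theta=\{V-U+Z<2,\ \ V<4,\ \ U+V<16\}.$$
On the open set $\Theta$ we have $\Phi(U,V,Z)=\ell(2V)$. In particular $\Phi(\ell(t))=\ell(2t)$ for $t<4$.

Follow the point $\ell(3+\tau)$, where $|\tau|\le\frac14$. Along its orbit $Z=0$, and each $U$ is the preceding $V$. Formula (1) gives:

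| Step | $V$ | $(V-U-2)_+$ | $\max\{0,V-4,U+V-16\}$ |
|---|---|---|---|
| 0 | $3+\tau$ | $0$ | $0$ |
| 1 | $6+2\tau$ | $1+\tau$ | $2+2\tau$ |
| 2 | $11+3\tau$ | $3+\tau$ | $7+3\tau$ |
| 3 | $18+4\tau$ | $5+\tau$ | $14+4\tau$ |
| 4 | $27+5\tau$ | $7+\tau$ | $29+9\tau$ |
| 5 | $32+2\tau$ | $3-3\tau$ | $43+7\tau$ |
| 6 | $24-6\tau$ | $0$ | $40-4\tau$ |
| 7 | $8-8\tau$ | $0$ | $16-14\tau$ |
| 8 | $-2\tau$ | $0$ | $0$ |

The point at step 8 lies in $\Theta$. Steps 9, 10 and 11 are therefore $\ell(-4\tau)$, $\ell(-8\tau)$ and $\ell(-16\tau)$.

Let $J_0=[-2^{-9},2^{-9}]$ and $J_1=[\frac{11}4,\frac{13}4]$. These are disjoint subintervals of $J=[-\frac72,\frac72]$. For both $i=0$ and $i=1$, the map $\Phi^{10}$ sends $\ell(J_i)$ into $\Theta$, and $\Phi^{11}$ sends its two ends to $\ell(-4)$ and $\ell(4)$ in some order.

Consider the tube $\{|U-V/2|\le\delta,\ |Z|\le\delta\}$, and let $B_i$ be its part with $V\in J_i$. Fix $\delta>0$ so small that $\Phi^{10}(B_i)\subset\Theta$, and that $\Phi^{11}$ sends one end face of $B_i$ into $V<-3.9$ and the other into $V>3.9$. Then $\Phi^{11}(B_i)$ lies on the axis $\ell(\mathbb R)$ of the tube.

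Since $\Phi$ is Lipschitz, there are a compact $K_0\subset\mathbb R^3$ and $\gamma_0>0$ with the following property. Start in $B_i$ and apply $\Phi$ eleven times, with an error of at most $\gamma_0$ at each step. Then the sequence stays in $K_0$ and ends in the tube. If it starts on an end face, it ends in $V<-\frac72$ or $V>\frac72$, according to the face.

Choose $R$ with $\log_R3<\gamma_0/3$. Let $K$ be the convex hull in $\Delta_*$ of the set with coordinates $K_0$. Choose $\eta$ so that, on $K$, the map $\pi^*$ is within $\gamma_0/3$ of its limit in these coordinates. Finally choose $\gamma$ so that the error allowed in (2) contributes at most another $\gamma_0/3$.

Call a path in $\Omega$ a *crossing* if its projection under $\rho$ lies in the tube, has $V\in J$, and joins $V=-\frac72$ to $V=\frac72$. A crossing exists because $\rho$ has a continuous right inverse. For each $i$, every crossing has a subpath whose projection lies in $B_i$ and joins its end faces. By (2) and the choices above, the image of this subpath under $F^{11}$ contains a crossing.

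By induction, every finite binary word is the itinerary of some point under $F^{11}$ through the disjoint compact sets $\rho^{-1}(B_0)$ and $\rho^{-1}(B_1)$. Hence $11h(F)=h(F^{11})\ge\log2$. ∎

*Proof of Theorem 2.* Take $\Omega=\Delta$, and let $\rho$ be the marginal on the first two parameters. Give each speaker the weights of Section 5.1 according to its first two parameters, replacing each type $S$ by $S\times\{0,1\}^{n-2}$. For each $i\ge3$, also give speaker $k$ weight 1 on the type $\{g:g_i=k_i\}$.

Under $Q(p)$, the first two parameters evolve by $Q^*(\rho p)$. The others evolve independently, as two-state chains whose two rates sum to 1. So for $p\in\rho^{-1}(K)$, the matrix $T(p)$ is regular and $\rho\,\pi(T(p))=\pi^*(\rho p)$.

By Lemma 1 and compactness, (2) holds for $F_N$ for all systems in some neighborhood of this one and all $N\ge N_0$. Within this neighborhood, the systems with $P_g(S)>0$ whenever $g\in S$ form a nonempty open set. They are learnable, so $F_\infty$ is continuous too. Lemma 3 applies. ∎

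## 6 Two Restricted Classes of Systems

### 6.1 Uniform Sentence Distributions

In their three-parameter simulations, Niyogi and Berwick take $P_g$ to be uniform on $L_g$. This is a real restriction, since all speakers who can utter a sentence then use it equally often, up to normalization.

**Theorem 3** *For every $n\ge5$ there is a learnable $n$-parameter system with finite languages, and with each $P_g$ uniform on $L_g$, such that $h(F_N)\ge(\log2)/11$ for all sufficiently large $N\le\infty$.*

*Proof.* Flipping the parameters $1,2,3,1,4,5,1,2,3,1,4,5$ in turn traces a cycle $C$ of length 12. Any block of two to six cyclically consecutive flips contains at least two parameters exactly once. So vertices of $C$ are neighbors in $\mathcal G$ only when they are consecutive on $C$.

Call every third vertex an *anchor*. Label the anchors $a_i$, with $i=00,10,11,01$ in cyclic order. For neighboring labels $i,j$, write the arc between their anchors as $a_i,o_{ij},o_{ji},a_j$. Let $\Omega$ consist of the populations with mass at least $1-\beta$ on the anchors, where $0<\beta\le\frac12$. Let $\rho(p)$ be $p$ conditioned on the anchors.

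We use weights $W_k(S)=m_S$ that are the same for all $k\in S$. Type $S$ is then heard with total weight $m_S\,p(S)$.

* *Fast types*, of weight 1: the sets $\{g:\operatorname{dist}(g,C)\le t\}$, $t\ge0$, other than $\mathcal G$, and the eight sets $C\setminus\{o_{ij}\}$.
* *Slow types*: the sets $\{o_{ij},a_k\}$, with weight $\delta\,Q^*_{ij}(e_k)$. This weight is zero when $k=i$.

Every fast type contains all the anchors, so it is heard in every $p\in\Omega$. The fast types drive the learner onto $C$ and never off it. They move a learner at $o_{ij}$ to its two neighbors on $C$ at equal rates, and they leave the anchors fixed. Their closed classes are thus the four anchors. From $o_{ij}$, the learner is absorbed at $a_j$ with probability $\frac13$ and at $a_i$ otherwise.

The only move from an anchor caused by the slow type $\{o_{ij},a_k\}$ is $a_i\to o_{ij}$. The reduced generator of Lemma 2 is therefore
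$$\bar B_{ij}=\frac13\sum_kQ^*_{ij}(e_k)\,\bigl(p(a_k)+p(o_{ij})\bigr).$$
It is irreducible on the compact convex set $\rho^{-1}(K)$. As $\beta\to0$, it differs from $\frac13Q^*(\rho p)$ by a uniformly vanishing amount.

Choose $\beta$ small, and then $\delta$ small. For all $p\in\rho^{-1}(K)$, the stationary distribution $\pi$ of $Q(p)$ is then unique, has mass greater than $1-\beta$ on the anchors, and satisfies $\|\rho\pi-\pi^*(\rho p)\|<\gamma$.

These strict inequalities survive small changes in the weights. We may therefore make $m_S$ a positive rational for every nonempty $S\ne\mathcal G$. Multiplying all weights by a common factor does not change $\pi$, so we may make them integers.

Now create $m_S$ sentences of each type $S\neq\mathcal G$, and $M$ sentences of type $\mathcal G$. The uniform distributions on the resulting languages correspond to $\sigma=1/M$ and weights $m_SM/|L_k|$. These weights tend to $m_S$ as $M\to\infty$. For large $M$, the strict inequalities thus hold for $F_\infty$. Every type occurs, so the system is learnable. By Lemma 1, (2) holds for all large $N$, and Lemma 3 applies. ∎

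### 6.2 Unambiguous Triggers

Suppose there are just $2n$ sentences $s_{i0},s_{i1}$, and that $L_g=\{s_{ig_i}:1\le i\le n\}$. Each sentence reveals the value of one parameter.

**Theorem 4** *For $n=30$, these languages admit a learnable choice of sentence distributions with $h(F_N)>0$ for all $10^4\le N\le\infty$.*

*Proof.* A speaker with $w$ parameters equal to 1 utters, with probability $c_w$, a uniformly chosen available sentence $s_{i1}$. Otherwise it utters a uniformly chosen available sentence $s_{i0}$. Take
$$c_0=0,\qquad c_1=1-10^{-5},\qquad c_2=\dots=c_{29}=10^{-5},\qquad c_{30}=1.$$
Every speaker uses every sentence of its language, so the system is learnable.

The populations that are invariant under permuting the parameters form a closed invariant set. For such a population, let $x\in[0,1]$ be the mean of $c_w$. Then $s_{i1}$ is heard with probability $x/30$, and $s_{i0}$ with probability $(1-x)/30$. In effect, at each step each parameter is redrawn with probability $1/900$, taking the value 1 with probability $x$.

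The next value of $x$ is therefore a continuous function $\varphi_N(x)$, and $\varphi_N$ is a factor of $F_N$ on this invariant set. With probability at least $1-30e^{-N/900}$, every parameter is redrawn. So for $N\ge10^4$,
$$|\varphi_N(x)-30x(1-x)^{29}-x^{30}|\le10^{-5}+30e^{-N/900}<5\cdot10^{-4}.$$
It follows that
$$\varphi_N(0.001)\in[0.028,0.030],\quad\varphi_N([0.028,0.030])\subset[0.36,0.38],\quad\varphi_N([0.36,0.38])\subset[0,0.001).$$

An interval map with a point satisfying $\varphi^3(a)\le a<\varphi(a)<\varphi^2(a)$ has a point of period three (Li and Yorke, 1975). Period three implies positive entropy (Bowen and Franks, 1976). Finally, $h(F_N)\ge h(\varphi_N)$. ∎

## 7 Many Parameter Systems

A horseshoe need not attract most populations. With more parameters we can prescribe the long-run behavior of all of them.

**Theorem 5** *Let $f:[0,1]^d\to(0,1)^d$ be a polynomial map. There are a learnable system with finite languages, an affine map $X:\Delta\to[0,1]^d$, and an integer $N_0$ with the following properties. For each $N_0\le N\le\infty$ there is a polynomial embedding $E_N:[0,1]^d\to\Delta$ such that, with $f_N=X\circ E_N$:*

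1. *$F_N\circ E_N=E_N\circ f_N$. Moreover $f_\infty=f$, and $f_N\to f$ with all derivatives as $N\to\infty$.*
2. *If $N$ is finite, every trajectory $p_t=F_N^t(p_0)$ satisfies*
$$\|p_{t+1}-E_N(Xp_t)\|=O\bigl((2/3)^t\bigr).$$
*If $N=\infty$, the same holds whenever $p_0$ has all coordinates positive.*

*Remark.* Some exception at $N=\infty$ is unavoidable, since learnability makes every homogeneous population a fixed point.

The difficulty is that a speaker cannot push a learner away from the speaker's own grammar. We overcome it by making eight copies of the grammar space, and letting each speaker instruct the learners in the other seven. A separate mechanism equalizes the copies. Its update rule is that of the "Babelian" systems of Kauhanen (2019).

### 7.1 The Construction

We use the classical Bernstein representation of $f$. Let $v\in\{0,1\}^{dm}$ consist of $d$ blocks of $m$ bits, and let $k_l$ be the number of ones in block $l$. Define $c_j(v)$ by replacing each power $x_l^r$ in the $j$th component of $f$ by
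$$\frac{k_l(k_l-1)\cdots(k_l-r+1)}{m(m-1)\cdots(m-r+1)}.$$
Suppose the bits are independent, and those in block $l$ have mean $x_l$. Then the mean of $c(v)=(c_1(v),\dots,c_d(v))$ is exactly $f(x)$. Also $c(v)-f(k/m)\to0$ uniformly as $m\to\infty$. Fix $m$ so large that all $c_j(v)$ lie in $(0,1)$.

For a bit $i$ in block $j$, put $c_{i1}=c_j$ and $c_{i0}=1-c_j$. Fix $\kappa$ with $0<\kappa<\min c_{ib}(v)$.

The grammars are pairs $(v,\lambda)$ with $\lambda\in\{0,1\}^3$, so $n=dm+3$. The *layer* $\Lambda_\lambda$ consists of the grammars with second component $\lambda$. Let $H_{ib}$ consist of the grammars whose bit $i$ equals $b$. For a small $\eta\in(0,1]$, speaker $(v,\lambda)$ has these weights:

* (a) weight $1$ on $\mathcal G\setminus\Lambda_\mu$, for each $\mu\ne\lambda$;
* (b) weight $\eta\kappa$ on $H_{iv_i}$, for each $i$;
* (c) weight $\frac87\eta\,\bigl(c_{ib}(v)-\kappa\mathbf 1[v_i=b]\bigr)$ on $H_{ib}\cup\Lambda_\lambda$, for each $i$ and $b$.

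Each type contains its speaker. The system is learnable: in a homogeneous population, (a) leads to the correct layer and (b) sets the remaining bits.

Write $w_\lambda=p(\Lambda_\lambda)$, $z_\lambda=1-w_\lambda$ and $X(p)=\sum p(v,\lambda)c(v)$. For neighboring layers $\lambda,\mu$, types (a) contribute $z_\lambda$ to the rate from $(v,\lambda)$ to $(v,\mu)$. Types (b) contribute nothing. Types (c) contribute at most $C\eta w_\mu\le C\eta z_\lambda$, where $C=8dm/7$. Thus
$$z_\lambda\le Q_{(v,\lambda),(v,\mu)}\le(1+C\eta)z_\lambda.\tag{3}$$
Within layer $\lambda$, the rate at which bit $i$ changes to $b$ is
$$\eta\Bigl[\kappa\,p(H_{ib})+\frac87\sum_{v}\sum_{\mu\ne\lambda}p(v,\mu)\bigl(c_{ib}(v)-\kappa\mathbf 1[v_i=b]\bigr)\Bigr].\tag{4}$$

### 7.2 Proof of Theorem 5

*Step 1: symmetric populations.* Let $\Pi$ average a population over the eight layers, and call $p$ *symmetric* if $\Pi p=p$. Note that $X\Pi=X$. The system is invariant under translations of $\{0,1\}^3$, so $F_N$ preserves symmetry.

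Let $p$ be symmetric, and put $x=X(p)$. The terms in $\kappa$ cancel in (4). For a bit in block $j$, the rate is $\eta x_j$ towards 1 and $\eta(1-x_j)$ towards 0, in every layer. So the $v$-component of the learner is itself a Markov chain. At each step, each bit is redrawn with probability $\theta=\sigma\eta/n$, taking the value 1 with probability $x_j$.

Let $E_N(x)$ be the law of this chain after $N$ steps, times the uniform law on layers. Then
$$F_N(p)=E_N(Xp)\qquad\text{for symmetric }p.\tag{5}$$

Condition on the set of bits that have been redrawn. This shows that $E_N$ is a polynomial of degree at most $m$ in each variable. Its coefficients converge to those of $E_\infty$, under which the bits are independent with means $x_j$. Under $E_N(x)$, a bit in block $j$ has mean $x_j+(1-\theta)^N(\frac12-x_j)$, so $E_N$ is an embedding. Finally $X\circ E_\infty=f$, by the choice of $c$. This proves assertion 1.

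*Step 2: no layer remains dominant.* Choose $\eta$ with $(1+C\eta)^7\le\frac76$. Let $p$ have positive coordinates, and let $w'$ and $z'$ belong to $F_\infty(p)$.

Sum the balance equations over each layer. This shows that $w'$ is stationary for a chain on $\{0,1\}^3$ whose rates are averages of those in (3). By the Markov chain tree theorem, $w'_\lambda$ is proportional to the sum, over spanning trees directed towards $\lambda$, of the product of their rates. Each such tree has one edge leaving every $\mu\ne\lambda$, and the number of trees does not depend on $\lambda$.

The numbers $w'_\lambda z_\lambda$ therefore agree to within a factor $\frac76$. In particular $w'_\mu\ge\frac67w'_\lambda z_\lambda$. Summing over the seven $\mu\ne\lambda$ gives
$$z'_\lambda\ge\frac{6z_\lambda}{1+6z_\lambda}.\tag{6}$$
By continuity, (6) holds on all of $\Delta$.

By Lemma 1, for large $N$ the difference $F_N-F_\infty$ has Lipschitz constant at most $\frac18$. Obtain $p^\circ$ from $p$ by moving all mass into layer $\lambda$, so that $\|p-p^\circ\|=2z_\lambda(p)$. By (3), $z_\lambda(F_\infty p^\circ)=0$, while $z_\lambda(F_Np^\circ)\ge0$. Comparing $p$ with $p^\circ$ and using (6), we get
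$$z_\lambda(F_Np)\ \ge\ z_\lambda(F_\infty p)-\tfrac14z_\lambda(p)\ \ge\ \min\bigl\{\tfrac54z_\lambda(p),\ \tfrac12\bigr\}.$$

So a trajectory with positive coordinates at some time eventually enters, and never leaves, the convex set
$$D=\{p:\ z_\lambda\ge\tfrac12\text{ for all }\lambda\}.$$
For finite $N$, every $F_N(p)$ has positive coordinates, because $T_{gg}\ge\frac12$.

*Step 3: contraction towards symmetry.* Apply Lemma 2 on $D$, with types (a) as the fast part. Its closed classes are the sets on which $v$ is constant. Each has the stationary distribution
$$\Psi_\lambda(w)=\frac{z_\lambda^{-1}}{\sum_\mu z_\mu^{-1}}.$$
The reduced generator is irreducible, since the rates (4) are positive on $D$. So as $\eta\to0$, $F_\infty$ converges in $C^1(D)$ to a map $F^0$ whose value is the product of a law on $v$ with $\Psi(w)$.

On $D$ we have $\sum z_\mu^{-1}\ge\frac{64}7$ and $|z_\lambda^{-1}-\frac87|\le\frac{16}7|w_\lambda-\frac18|$. Centering the numbers $z_\lambda^{-1}$ at their mean instead of at $\frac87$ costs at most a factor 2 in $\ell^1$. Hence
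$$\|(I-\Pi)F^0(p)\|=\sum_\lambda\bigl|\Psi_\lambda-\tfrac18\bigr|\le2\cdot\frac{16}7\cdot\frac7{64}\sum_\lambda\bigl|w_\lambda-\tfrac18\bigr|\le\tfrac12\|(I-\Pi)p\|.$$

Fix $\eta$ small, and then $N_0$ large, so that Step 2 applies and $F_N-F^0$ has Lipschitz constant at most $\frac1{12}$ on $D$ for $N\ge N_0$. Both $(I-\Pi)F_N$ and $(I-\Pi)F^0$ vanish at $\Pi p\in D$, and $\|I-\Pi\|\le2$. Therefore
$$\|(I-\Pi)F_N(p)\|\le\bigl(\tfrac12+\tfrac16\bigr)\|(I-\Pi)p\|=\tfrac23\|(I-\Pi)p\|\qquad(p\in D).\tag{7}$$

By (5), $p_{t+1}-E_N(Xp_t)=F_N(p_t)-F_N(\Pi p_t)$. Since $F_N$ is Lipschitz, Step 2 and (7) give assertion 2. ∎

### 7.3 A System in Which Every Trajectory Is Unstable

**Theorem 6** *There is a learnable system with finite languages that has the following properties for all sufficiently large finite $N$. Its entropy is at least $\log2$. For every initial population $p_0$, there are $t_0$ and $c>0$ such that*
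$$\|DF_N^{\,t}(p_{t_0})\|\ge c\,(3/2)^t\qquad\text{for all }t\ge0 .$$
*In particular, every fixed point and every cycle is linearly unstable.*

*Proof.* Identify $[0,1]^2$ affinely with the square $[-2,2]^2\subset\mathbb C$. Let $P(x)=100x^2-2$. Let $\psi$ be smooth and nondecreasing, with $\psi(r)=r$ for $r\le\frac23$ and $\psi(r)=1$ for $r\ge2$. Define the smooth map $\phi=\psi(|P|)\,P/|P|$, equal to $P$ near the zeros of $P$. It takes the square into the unit disc. Apply Theorem 5 to a polynomial that is $C^1$-close to $\phi$. For large $N$, the map $f_N$ is then also $C^1$-close to $\phi$.

On the disc $|x|\le\frac12$, the map $\phi$ has two contracting inverse branches, with disjoint images in the interior of that disc. These persist for $f_N$. Hence $h(F_N)\ge h(f_N)\ge\log2$.

Put $x_t=Xp_t$. By Theorem 5, $x_{t+1}-f_N(x_t)\to0$. Where $|x|\ge\frac12$ we have $|P|\ge23$ and $|\phi|=1$. So one of two cases holds for all large $t$.

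*Case 1: $|x_t|\ge\frac12$.* Write a tangent vector at $x$ as $\xi=x(s+ia)$. The map $\phi$ sends it to a vector with $s'=0$ and
$$a'=\operatorname{Im}\bigl[(2+4/P)(s+ia)\bigr].$$
Since $2-4\sqrt2/23>1.75$, the derivative $Df_N$ maps the cone $|s|\le|a|$ into the cone $|s|\le|a|/2$. It multiplies the size $\omega(\xi)=|a|$ by at least $1.7$.

*Case 2: $|x_t|<\frac12$.* For large $t$ we have $|\phi(x_t)|<0.6$. So $\phi=P$ near $x_t$, and $|P(x_t)|<0.6$. This forces $|x_t|>0.11$ and $|P'(x_t)|>22$. Thus $Df_N(x_t)$ expands every vector by at least 20. Here let the cone be the whole plane, and put $\omega(\xi)=|\xi|$.

In both cases $\omega(\xi)$ is comparable to $|\xi|$ on the cone. It remains to lift the expansion to $\Delta$. For a tangent vector $\zeta$ at $p_t$, put $\xi=X\zeta$ and $y=(I-\Pi)\zeta$. Use primes for the same quantities after applying $DF_N(p_t)$.

The trajectory approaches the image of $E_N$, which is a compact set of symmetric populations interior to $D$. Differentiate (5) and (7) at $\Pi p_t$, and use $p_t-\Pi p_t\to0$. This gives a constant $C'$ and numbers $\epsilon_t\to0$ with
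$$
\begin{aligned}
\|\zeta'\|&\le C'(|\xi|+\|y\|)+\epsilon_t\|\zeta\|,\\
|\xi'-Df_N(x_t)\xi|&\le C'\|y\|+\epsilon_t\|\zeta\|,\\
\|y'\|&\le\tfrac23\|y\|+\epsilon_t\|\zeta\|.
\end{aligned}
$$

Consider the three conditions that $\xi$ lies in the cone, that $\|y\|\le\gamma_1\omega(\xi)$, and that $\|\zeta\|\le\Gamma\omega(\xi)$. Choose $\gamma_1$ small, then $\Gamma$ large, and then $t_0$ large. For $t\ge t_0$, the second inequality keeps $\xi'$ in the cone and gives $\omega(\xi')\ge\frac32\omega(\xi)$. The third and first inequalities then preserve the other two conditions.

Finally, $Df_N=X\circ DE_N$ is invertible at the zeros of $P$. So $X$ maps the symmetric tangent vectors onto the plane. For large $\Gamma$, some nonzero symmetric vector therefore satisfies all three conditions at time $t_0$. Its images grow at least like $(3/2)^t$. ∎

## 8 Conclusions

The absence of chaos in the two-grammar model rests on the order of the unit interval, and it fails as soon as a second parameter is present. Learnability, high transmission accuracy, uniform sentence distributions and unambiguous triggers each fail to restore it in general. By Theorem 5, the TLA and learnability alone place almost no constraint on long-run change when the number of parameters and the maturation time are large. The evolutionary criterion of Niyogi and Berwick must therefore draw its force from further assumptions, such as the particular languages and frequencies to which it is applied.

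Several limitations remain. Our systems are constructed, and we make no claim that they describe attested languages. Except in Theorem 4, we have not estimated the required maturation time, and we do not know whether several parameters can produce chaos at $N=2$. With two parameters we obtain a horseshoe, but have not shown that chaotic behavior attracts an open set of populations. For uniform sentence distributions, the cases $n=2,3,4$ remain open.
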